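# Mertens Stability Is PSPACE-Complete One Payoff Away from Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium refinements can be used to choose among the optimal solutions of a linear program. We ask how far this idea can be carried with strategic stability in the sense of Mertens. In a matrix game, proper equilibria are stable and can be found in polynomial time. If a single payoff of one player is changed, a proper equilibrium can still be found in polynomial time, but finding a stable equilibrium is PSPACE-complete, even when the Nash equilibria form one convex polytope. It is also PSPACE-complete to decide whether taking an outside option is stable in a two-player game, even for games of rank one in which the answer is unaffected by small changes of the terminal payoffs. All complexity statements refer to rational payoffs written in binary.

**Key Words.** Linear programming, strategic stability, proper equilibria, rank-one games, computational complexity.

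## 1. Introduction

When a linear program has many optimal solutions, one would like to select a solution that withstands small errors. Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 1) proposed to do so by refining the equilibria of the associated matrix game. They used the proper equilibria of Myerson (Ref. 2), which for matrix games can be computed in polynomial time (Ref. 3).

Properness asks for robustness against one sequence of mistakes. Robustness against all small mistakes is the subject of strategic stability, introduced by Kohlberg and Mertens (Ref. 4) and reformulated by Mertens (Ref. 5). Govindan and Wilson (Ref. 6) derived the reformulated concept from axioms for two-player game trees with perfect recall and generic payoffs. Throughout, "stable" refers to this concept; we make no claim about the original definition of Ref. 4.

Can stable solutions be selected efficiently, at least in games that linear programming can solve? For matrix games they can, and the proper solutions of Ref. 1 are already stable. Our main results show that this fails immediately outside that class.

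(a) Finding a stable equilibrium is PSPACE-complete for games that are zero-sum in every cell but one. This holds even if player 1 has the same strategy in all Nash equilibria, so that the equilibria form an explicit convex polytope. A proper equilibrium of such a game, and of any game of rank one, can be found in polynomial time.

(b) Deciding whether an outside option is taken in some stable equilibrium, the standard test case for forward induction (Ref. 7), is PSPACE-complete for two players. The hard instances have rank one, and each has an open neighborhood of terminal payoffs on which the answer is constant. Thus, the difficulty is not caused by ties among payoffs.

Earlier algorithms address weaker requirements, such as simple stability (Ref. 8). For bimatrix games, finding a proper equilibrium is PPAD-complete (Ref. 9) and recognizing one is NP-complete (Ref. 10); see Ref. 11 for game trees and polytope games. Finding an equilibrium of positive index is PPADS-complete (Ref. 12). Closest to our results are those of Goldberg, Papadimitriou, and Savani (Ref. 13), who proved that the outputs of several path-following methods are PSPACE-complete to compute. Their results concern prescribed equilibria of general games. In (a), any stable equilibrium is acceptable, and there is no difficulty in finding equilibria or their components.

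We borrow two ideas. Goldberg (Ref. 14) encoded quantified formulas by recursive drawings in the plane. Mehta (Ref. 15) simulated piecewise linear circuits by parametric linear programs with graded costs, obtaining PPAD-hardness in rank three. In rank one, Nash equilibria can be found in polynomial time (Refs. 16–17). Here, the missing dimension is supplied by the relative probabilities of mistakes, and the whole computation takes place at the scale of those mistakes.

Section 2 gives the definitions, treats matrix games, and states the upper bounds. Section 3 constructs the games, and Section 4 proves (a) and (b). The appendices contain procedures for finding stable and proper equilibria.

## 2. Matrix Games and Stable Equilibria

An $m\times n$ bimatrix game $\Gamma=(A,B)$ has strategy simplices $\Delta_1,\Delta_2$ and payoffs $\xi^tAy$ and $\xi^tBy$. Its rank is that of $A+B$, so matrix games are the games of rank zero. It is an *outside-option game* if a designated row, called row 0, is constant in $A$ and constant in $B$. Neighborhoods of such a game are always taken among outside-option games. For a nonnegative vector $x$, we write $|x|$ for the sum of its coordinates.

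A completely mixed pair is $\epsilon$-proper if, whenever one pure strategy is a worse reply than another, its probability is at most $\epsilon$ times that of the other. Proper equilibria are the limits of such pairs as $\epsilon\to0$.

The set of trembles of size at most $\epsilon$ is
$$P_\epsilon=\{(\delta,\gamma)\in\mathbb R^m_+\times\mathbb R^n_+ : |\delta|\le\epsilon,\ |\gamma|\le\epsilon\}.$$
Let $E$ be the set of $(\delta,\gamma,\xi,y)\in P_{1/2}\times\Delta_1\times\Delta_2$ such that $\xi\ge\delta$, $y\ge\gamma$, every row with $\xi_i>\delta_i$ is a best reply to $y$, and every column with $y_j>\gamma_j$ is a best reply to $\xi$. Thus, trembles perturb the right-hand sides of the nonnegativity constraints.

For $S\subset E$, let $S_\epsilon$, $\partial S_\epsilon$, and $S^\circ_\epsilon$ be the parts of $S$ lying over $P_\epsilon$, its boundary, and its interior. We regard $S_0$ as a set of Nash equilibria. Perfect equilibria are the limits of points of $E^\circ_\epsilon$ as $\epsilon\to0$. Homology is taken over a fixed field, either $\mathbb Q$ or $\mathbb Z_p$.

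**Definition 2.1.** (Ref. 5). A closed semialgebraic set $S\subset E$ is a *stable germ* if, for all sufficiently small $\epsilon>0$:

(S1) $S^\circ_\epsilon$ is connected and dense in $S_\epsilon$;

(S2) the projection $(S_\epsilon,\partial S_\epsilon)\to(P_\epsilon,\partial P_\epsilon)$ induces a nonzero map in homology.

The *stable sets* are the Hausdorff limits of the sets $S_0$ of stable germs. An equilibrium is *stable* if it belongs to a stable set.

**Theorem 2.1.** Every game has a stable germ. Every stable set is connected and contains a proper equilibrium.

**Proof.** This is due to Mertens (Ref. 5). □

The lower bounds use (S2) only through the following standard consequence.

**Lemma 2.1.** Let $S$ satisfy (S2) at $\epsilon$, and let $\sigma$ be a continuous map from $\Delta_1\times\Delta_2$ to the interior of $P_\epsilon$. Then some point of $S^\circ_\epsilon$ has $(\delta,\gamma)=\sigma(\xi,y)$.

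**Proof.** Otherwise, send each point of $S_\epsilon$ to the point at which the ray from $\sigma(\xi,y)$ through $(\delta,\gamma)$ leaves $P_\epsilon$. This map is continuous, takes values in $\partial P_\epsilon$, and agrees with the projection on $\partial S_\epsilon$. The straight-line homotopy between the two maps contradicts (S2). □

The next lemma is proved in Appendix A.

**Lemma 2.2.** For sufficiently small $\epsilon_0>0$, let $S^1,\dots,S^h$ be the closures of the connected components of $E^\circ_{\epsilon_0}$. The set of stable equilibria is the union of the sets $S^i_0$ for which $S^i$ is a stable germ.

**Theorem 2.2.** The stable equilibria of a matrix game are exactly its perfect equilibria, and they form a stable set. In particular, its proper equilibria are stable.

**Proof.** The fibers of $E$ are sets of saddle points, so they are nonempty and convex. The projection of $E^\circ_{\epsilon_0}$ onto the interior of $P_{\epsilon_0}$ is thus a closed surjection with connected fibers onto a connected set. Hence $E^\circ_{\epsilon_0}$ is connected. By Theorem 2.1 and Lemma 2.2, its closure $S^1$ is a stable germ, and $S^1_0$ is the set of all stable equilibria. By definition, $S^1_0$ is also the set of perfect equilibria. □

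Thus, the proper solutions of a dual pair of linear programs correspond to stable equilibria. For two players, the perfect equilibria are the equilibria in undominated strategies (Ref. 18), so stability in a matrix game can also be tested by linear programming. For other games, we have the following bounds.

**Theorem 2.3.**

(i) For rational bimatrix games, polynomial space suffices to compute a stable equilibrium, and to decide whether a given rational polytope contains one.

(ii) For rational bimatrix games of rank at most one, a proper equilibrium can be computed in polynomial time.

**Proof.** See Appendices A and B. □

## 3. Linear Programs That Encode Quantified Formulas

Consider a formula
$$\Phi=\forall u_1\exists v_1\cdots\forall u_q\exists v_q\ \varphi(u,v),$$
where $q\ge1$ and $\varphi$ is built from literals by conjunction and disjunction. Deciding whether $\Phi$ is true is PSPACE-complete (Ref. 19). With dummy variables, $\neg\Phi$ can be written in the same form.

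A *circuit* is a straight-line program using rational affine operations and maxima. It can also compute minima and absolute values.

**Lemma 3.1.** One can construct in polynomial time a circuit $f_\Phi:\mathbb R^2\to\mathbb R$ such that:

(i) $f_\Phi(s,t)>0$ whenever $|s|\ge1$;

(ii) if $\Phi$ is true, there is a continuous $\tau_\Phi:[-1,1]\to[-3/4,3/4]$ with $f_\Phi(s,\tau_\Phi(s))>0$ for all $s$;

(iii) if $\Phi$ is false, there is a continuous $\beta_\Phi:\mathbb R\to[-3/4,3/4]$ with $f_\Phi(\beta_\Phi(t),t)<0$ for all $t$.

**Proof.** Put $s_0=s$ and $s_i=4|s_{i-1}|-2$, and define $t_i$ likewise. Obtain $f_{q+1}$ from $\varphi$ by replacing $u_i$ by $s_{i-1}$, $v_i$ by $t_{i-1}$, negation by a minus sign, conjunction by min, and disjunction by max. Define
$$f_i=\max\{|s_i|-1,\ \min\{1-|t_i|,\ f_{i+1}\}\},\qquad f_\Phi=f_1.$$
If $|s|\ge1$, then $s_1\ge2$, which gives (i).

The set $\{s:|s_i|\le1\}$ consists of $2^i$ disjoint closed intervals $I(u)$, indexed by the signs $u\in\{+,-\}^i$ of $s_0,\dots,s_{i-1}$. The function $s_i$ maps each of them affinely onto $[-1,1]$. The intervals $I(u,+)$ and $I(u,-)$ lie in the interior of $I(u)$. We identify $+$ with true. For complete assignments $u,v$, the sign of $f_{q+1}$ on $I(u)\times I(v)$ is the truth value of $\varphi(u,v)$.

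We prove two claims for $u,v\in\{+,-\}^i$ by downward induction on $i$. If the formula remaining after these assignments is true, then $f_{i+1}>0$ on the graph of a continuous map $I(u)\to\operatorname{int}I(v)$. If it is false, then $f_{i+1}<0$ on the graph of a continuous map $I(v)\to\operatorname{int}I(u)$. For $i=q$, constant maps suffice.

Let $i<q$, and let the remaining formula be true. For each sign $a$, choose a sign $b$ that keeps it true, and use the inductive map $I(u,a)\to\operatorname{int}I(v,b)$. On its graph, $|t_{i+1}|<1$ and $f_{i+2}>0$, so $f_{i+1}>0$. Extend the two maps to $I(u)$, linearly between their domains and by constants outside. The values stay in $\operatorname{int}I(v)$. At the new points, $|s_{i+1}|>1$, so again $f_{i+1}>0$.

If the remaining formula is false, choose $a$ for which both signs $b$ leave it false. Extend the two inductive maps $I(v,b)\to\operatorname{int}I(u,a)$ in the same way to all of $\mathbb R$. On the resulting graph, $|s_{i+1}|<1$, and either $f_{i+2}<0$ or $|t_{i+1}|>1$. Thus $f_{i+1}<0$.

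The case $i=0$ gives (ii) and (iii), since $I(+)$ and $I(-)$ lie in $[-3/4,3/4]$. □

**Lemma 3.2.** One can construct in polynomial time a circuit $F:\mathbb R^2\to\mathbb R$ for which there exist continuous maps $\beta:\mathbb R\to\mathbb R$ and $\tau:\mathbb R\to[-15/16,15/16]$ such that:

(i) $F(\lambda,t)<0$ for $\lambda<-3$, $F(\lambda,t)>0$ for $\lambda>3$, and $F(1,t)<0$ for $t<-7/8$;

(ii) $F(\beta(t),t)\ne0$ for all $t$;

(iii) if $\Phi$ is true, then $-3<\beta<-1$, and $F(\lambda,\tau(\lambda))=0$ implies $\lambda=-3$;

(iv) if $\Phi$ is false, then $1<\beta<3$, $\tau(1)=-15/16$, and $F(\lambda,\tau(\lambda))=0$ implies $\lambda=3$.

**Proof.** Define
$$G(\lambda,t)=\min\{f_\Phi(\lambda-2,t),\ \max\{\lambda,\,-f_{\neg\Phi}(\lambda+2,t)\}\},$$
$$U(\lambda,t)=\min\{t-7/8,\ 2-|\lambda+1|\},$$
$$F(\lambda,t)=\max\{U(\lambda,t),\ \min\{-U(-\lambda,-t),\ G(\lambda,t)\}\}.$$
By Lemma 3.1(i), $G$ has the sign of $f_\Phi(\lambda-2,t)$ for $\lambda>0$, and the sign of $-f_{\neg\Phi}(\lambda+2,t)$ for $\lambda<0$. Let
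$$R_+=\{-3<\lambda<1,\ t>7/8\},\qquad R_-=\{-1<\lambda<3,\ t<-7/8\}.$$
Then $F>0$ on $R_+$ and $F<0$ on $R_-$. Outside the closure of $R_-$, $G>0$ implies $F>0$. Outside the closure of $R_+$, $G<0$ implies $F<0$. This gives (i).

If $\Phi$ is true, put $\beta=\beta_{\neg\Phi}-2$, so that $F(\beta(t),t)>0$. Let $\tau(\lambda)$ equal $15/16$ for $\lambda\le0$ and $\tau_\Phi(\lambda-2)$ on $[1,3]$. Extend it linearly on $[0,1]$ and by a constant beyond 3. Its graph lies in $R_+$ for $-3<\lambda\le0$. For $\lambda>0$, it avoids the closure of $R_-$ and has $G>0$. Hence $F(\lambda,\tau(\lambda))>0$ for all $\lambda>-3$.

If $\Phi$ is false, put $\beta=\beta_\Phi+2$, so that $F(\beta(t),t)<0$. Let $\tau(\lambda)$ equal $-15/16$ for $\lambda\ge0$ and $\tau_{\neg\Phi}(\lambda+2)$ on $[-3,-1]$, extended similarly. The symmetric argument gives $F(\lambda,\tau(\lambda))<0$ for all $\lambda<3$. □

The graph of $\beta$ will be a barrier that no stable germ can cross. The map $\tau$ will determine on which side the germ lies. Neither map is used in constructing the games.

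Put
$$\Psi(\lambda,t)=\max\{-4,\ \min\{4,\ \lambda-F(\lambda,t)\}\}.$$
By Lemma 3.2(i), $\Psi(\lambda,t)=\lambda$ implies $F(\lambda,t)=0$. Write a circuit for $\Psi$ in the form $\zeta_1=\lambda$ and
$$\zeta_k=\max_{j\in\{(k,1),(k,2)\}}\Big[\sum_{i<k}h_{ji}\zeta_i+\mu_j\frac{t+1}{8}+\nu_j\Big],\qquad k=2,\dots,N.$$
Let $J$ be the set of all these pairs $j$, and let undefined coefficients $h_{ji}$ be zero. We arrange that
$$\zeta_2=\max\{-\zeta_1,\zeta_1\},\qquad \zeta_{N-1}=\Psi(\lambda,t),\qquad \zeta_N=L\zeta_{N-1},$$
where $(2,1)$ indexes the form $-\zeta_1$ and the last gate has two equal forms. Here $L=16\Lambda$, and $\Lambda\ge1$ is chosen from the preceding gates so that
$$\sum_{k<N}|\zeta_k|\le\Lambda(1+|\lambda|),\qquad\text{for all }\lambda\in\mathbb R,\ t\in[-1,7].$$
Bounding the gates successively gives such a $\Lambda$ of polynomial bit length. Let $H\ge1$ bound all $|h_{ji}|,|\mu_j|,|\nu_j|$, and set
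$$c_k=(20H)^{N+1-k},\qquad M=4c_2,\qquad \eta=\frac1{2HM+1200\Lambda},\qquad M'=4c_1+\frac6\eta.$$

We now define three games, all computable in polynomial time.

**The Game $\Gamma^{\rm out}$.** Player 1 has row 0 and the *entry rows* $a$, $b$, and $k^+,k^-$ for $k=1,\dots,N$. For a strategy $\xi$, let $x$ be the vector of probabilities of the entry rows. Put $z_k=x_{k^+}-x_{k^-}$ and
$$C=\sum_kc_kz_k+|x|+x_a+x_b.$$
Player 2 has the columns $0$, $1$, $*$, and $j\in J$. Their *slacks* are
$$g_0=0,\qquad g_1=z_1-z_N/L,\qquad g_*=\eta|x|-z_1,$$
$$g_j=z_k-\sum_{i<k}h_{ji}z_i-\eta(\mu_jx_a+\nu_j|x|),\qquad j=(k,1),(k,2).$$
Let $M_1=M_*=M'$, and let $M_j=M$ for the other columns. In column $j$, player 2 receives $C-M_jg_j$. Player 1 receives the negative of this amount, except in column 1, where player 1 receives $-C+M'z_1$.

This is an outside-option game. It has rank one, since $A+B$ vanishes outside the two cells $(N^\pm,1)$. Apart from these cells, it is the penalty game of the linear program that minimizes $C$ subject to $g_j\ge0$.

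**The Game $\Gamma^{\rm aux}$.** Subtract $3M'$ from the payoffs of player 2 in column $*$ of $\Gamma^{\rm out}$, in all entry rows. Since $|g_*|\le2|x|$, column $*$ is now worse than column 0 whenever $x\ne0$.

**The Game $\Gamma^{\rm one}$.** Delete column $*$ and rows $N^\pm$ from $\Gamma^{\rm out}$, and add a row $0'$, which is not an entry row. Redefine $z_N=\xi_{0'}-1/2$. Keep all the payoff formulas, which are affine in $\xi$, but add the constant $M'/(2L)$ to the payoff of player 1 in column 1. Then $A+B$ vanishes outside the single cell $(0',1)$. For this game, we put $y_*=0$.

In all three games, we associate with $x\ne0$ the numbers
$$\lambda=\frac{z_1}{\eta|x|},\qquad t=\frac{8x_a}{|x|}-1. \tag{1}$$
The *gate equations* are
$$\min\{g_{(k,1)},g_{(k,2)}\}=0,\qquad k=2,\dots,N. \tag{2}$$
For $x\ne0$, they say that $z_k=\eta|x|\zeta_k(\lambda,t)$. Therefore, any real numbers $z_1,\dots,z_N$ satisfying (2) obey
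$$|z_N|\le4L\eta|x|,\qquad \sum_k|z_k|\le\Lambda|z_1|+65\Lambda\eta|x|. \tag{3}$$
By continuity, this also holds for $x=0$.

To describe the incentives of player 1, fix $y$ and put
$$w_j=M_jy_j,\qquad W_1=w_1-w_*,\qquad W_k=w_{(k,1)}+w_{(k,2)}\quad(k\ge2),$$
$$d_k=W_k-c_k-\sum_{j\in J}h_{jk}w_j,\qquad \kappa=1-\eta w_*+\eta\sum_{j\in J}\nu_jw_j.$$
Since $\sum_{j\in J}w_j\le M$ and $\eta HM\le1/2$,
$$1/2-\eta w_*\le\kappa\le3/2-\eta w_*. \tag{4}$$
Relative to row 0, row $k^\pm$ earns $\pm d_k-\kappa$, row $0'$ earns $d_N$, and rows $a,b$ earn at most $-\kappa-1/2$. In particular, $a$ and $b$ are worse than the better of the rows $1^\pm$ by at least $1/2$. They are never best replies, in these games or in nearby ones.

**Lemma 3.3.** In any of the three games, suppose that $y$ is a best reply to $\xi$, that $\kappa\ge0$, and that $|d_k|\le2$ for all $k$. Then $\sum_k|z_k|\le|x|/8$. If $x\ne0$, then also:

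(i) $F(\lambda,t)=0$;

(ii) $y_{(2,1)}\ge1/8$ if $\lambda<0$, and $y_{(2,1)}=0$ if $\lambda>0$;

(iii) in $\Gamma^{\rm out}$, $\lambda\le1$, with equality if $y_*>0$; in the other two games, $y_*=0$.

**Proof.** Downward induction on $k$ gives $c_k/2\le W_k\le3c_k/2$, because
$$|W_k-c_k|\le2+H\sum_{i>k}W_i\le\frac{c_k}{10}+\frac{3Hc_k}{2(20H-1)}\le\frac{c_k}2. \tag{5}$$
Hence the columns in $J$ have total probability less than $2c_2/M=1/2$. By (4), $w_*\le3/(2\eta)$, so
$$y_1+y_*=(W_1+2w_*)/M'<1/2.$$
Thus $y_0>0$, and column 0 is a best reply. It follows that $g_j\ge0$, with equality when $y_j>0$, for all $j\ne*$, and also for $j=*$ in $\Gamma^{\rm out}$.

Since every $W_k$ is positive, (2) holds and $z_1=z_N/L$. By (3),
$$\sum_k|z_k|\le69\Lambda\eta|x|\le|x|/8.$$
For $x\ne0$, the equation $z_1=z_N/L$ reads $\lambda=\Psi(\lambda,t)$, which gives (i). Part (ii) follows from $z_2=|z_1|$ and $W_2/M\ge1/8$. Part (iii) follows from $g_*=\eta|x|(1-\lambda)$ and the definitions of the games. □

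**Lemma 3.4.**

(i) Every Nash equilibrium of $\Gamma^{\rm one}$ has $x=0$ and $\xi_0=\xi_{0'}=1/2$.

(ii) In every game sufficiently near $\Gamma^{\rm aux}$, all Nash equilibria have $x=0$.

(iii) In every game sufficiently near $\Gamma^{\rm out}$, all Nash equilibria have $|x|\in\{0,1\}$, and some have $x=0$.

**Proof.** First, select column 1 and one of the columns $(k,1),(k,2)$ for each $k\ge2$. Solve the equations $d_k=0$ downward for weights $\bar w$ supported on the selected columns. Estimate (5) shows that these weights are positive and that $\sum_j\bar w_j/M_j<1$. Placing the remaining probability on column 0 gives a strategy $\bar y$. Against it, all entry rows are strictly worse than row 0. This proves the last assertion of (iii).

Now let $(\xi,y)$ be an equilibrium of $\Gamma^{\rm one}$, or an equilibrium of $\Gamma^{\rm aux}$ with $x\ne0$. Then $x_a=x_b=y_*=0$ and $1/2\le\kappa\le3/2$. Let $D=\max_k|d_k|$, and let $v\ge0$ be the payoff of player 1 relative to row 0. We claim that
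$$\sum_kd_kz_k\ge(D-\kappa)/2. \tag{6}$$
In $\Gamma^{\rm aux}$, the sum equals $v+\kappa|x|$, and $v\ge\max\{0,D-\kappa\}$. In $\Gamma^{\rm one}$, it equals $v+\kappa|x|-d_N/2$. Since $v\ge\max\{0,d_N\}$, this is at least $\max\{v,|d_N|\}/2$. Moreover, $v\ge|d_k|-\kappa$ for $k<N$. This proves (6).

Put $\bar z_1=z_N/L$, and determine $\bar z_2,\dots,\bar z_N$ from (2), keeping $x_a$ and $|x|$ fixed. Since $|z_N|\le1$, (3) gives $\sum_k|\bar z_k|\le1/8$. Let $\bar g_j\ge0$, $j\in J$, be the resulting slacks, and put $\bar g_1=0$. Construct $\bar y$ as above from columns with $\bar g_j=0$. The definition of $d_k$ gives
$$\sum_kd_k(z_k-\bar z_k)=\sum_{j\in J\cup\{1\}}(w_j-\bar w_j)(g_j-\bar g_j)\le0.$$
Indeed, $\sum_j(w_j-\bar w_j)g_j\le0$ because $y$ is a best reply, while $w_j\bar g_j\ge0$ and $\bar w_j\bar g_j=0$.

Together with (6), this yields $(D-\kappa)/2\le D/8$, so $D\le2$ and Lemma 3.3 applies. Since $\kappa>0$, rows $k^+$ and $k^-$ cannot both be best replies. Hence
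$$|x|\le\sum_k|z_k|\le|x|/8. \tag{7}$$
Thus $x=0$ and $z_N=0$. This proves (i), and it proves (ii) for $\Gamma^{\rm aux}$ itself.

Suppose that an equilibrium of $\Gamma^{\rm out}$ has $0<|x|<1$. Row 0 is a best reply, so $|d_k|\le\kappa\le3/2$ and Lemma 3.3 applies. Since $x_a=0$, we have $F(\lambda,-1)=0$, so $\lambda\ne1$ by Lemma 3.2(i). Then $y_*=0$ and $\kappa>0$, and (7) gives a contradiction.

Finally, suppose that (ii) or (iii) fails along a sequence of games converging to the given one. Rescale $x$ to have $|x|=1$ in case (ii), and $|x|=1/2$ in case (iii). In an outside-option game, this preserves the equilibrium conditions. A limit point contradicts what has just been proved. □

## 4. Stable Solutions beyond Linear Programming

At every point of $E^\circ_\epsilon$, we have $x\ne0$. The numbers $\lambda,t$ in (1) are therefore defined, and they depend continuously on the belief $p=x/|x|$.

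We introduce trembles that force $t$ to follow the curve $\tau$. For $r>0$, put
$$\hat p=\frac{x}{\max\{|x|,r\}},\qquad \theta(\hat p)=\frac{1+\tau(z_1(\hat p)/\eta)}{8\max\{\hat p_a+\hat p_b,\ 1/2\}}\in(0,1/2).$$
Let $\sigma_r(\xi)$ assign the tremble $r\theta(\hat p)$ to row $a$, the tremble $r(1-\theta(\hat p))$ to row $b$, and $r^2$ to all other rows and all columns. This map is continuous. For any $\epsilon>0$, it takes values in the interior of $P_\epsilon$ when $r$ is small.

**Lemma 4.1.** There exist $\rho>0$ and neighborhoods of $\Gamma^{\rm aux}$ and $\Gamma^{\rm out}$ with the following property. In $\Gamma^{\rm one}$ and in all games of these neighborhoods, every point of $E^\circ_\rho$ with $|x|\le\rho$ satisfies:

(i) $\lambda\ne\beta(t)$;

(ii) $y_{(2,1)}\ge1/10$ if $\lambda\le-1$, and $y_{(2,1)}\le1/20$ if $\lambda\ge1$.

If, moreover, $(\delta,\gamma)=\sigma_r(\xi)$ for some $r>0$, then:

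(iii) in $\Gamma^{\rm one}$ and near $\Gamma^{\rm aux}$, we have $\lambda<\beta(t)$ if $\Phi$ is true, and $\lambda>\beta(t)$ if $\Phi$ is false;

(iv) near $\Gamma^{\rm out}$, the formula $\Phi$ must be true.

**Proof.** If not, one assertion fails along a sequence of points whose trembles and vectors $x^\ell$ tend to zero. The games are all equal to $\Gamma^{\rm one}$, or they converge to $\Gamma^{\rm aux}$ or to $\Gamma^{\rm out}$. Pass to a subsequence on which $\xi^\ell$ converges, $p^\ell\to p$, and $y^\ell\to y$. In this proof, $\lambda,t$ refer to $p$, and $d_k,\kappa$ refer to $y$.

The limiting strategies form a Nash equilibrium in which row 0 is a best reply. In $\Gamma^{\rm one}$, so is row $0'$, by Lemma 3.4. Hence $|d_k|\le\kappa\le3/2$ for all $k$. Every column with $y_j>0$ is a best reply to $\xi^\ell$ in the $\ell$th game for large $\ell$.

In the outside-option cases, $y$ is therefore a best reply to $p$ in the limiting game, and we apply Lemma 3.3 to $(p,y)$. In $\Gamma^{\rm one}$, we apply it to $(\xi^\ell,y)$ and pass to the limit. In either case, parts (i)–(iii) of that lemma hold for $\lambda,t,y$, and
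$$\sum_k|p_{k^+}-p_{k^-}|\le1/8, \tag{8}$$
the sum being over the pairs of rows present. By Lemma 3.2(ii), $\lambda\ne\beta(t)$. Thus (i) and (ii) hold for large $\ell$.

Now suppose that the trembles are $\sigma_{r_\ell}(\xi^\ell)$. Then $r_\ell\to0$ and $|x^\ell|\ge r_\ell$, so $\hat p^\ell=p^\ell$. Rows $a,b$ receive only their trembles. In the limit,
$$p_a=\theta(p)(p_a+p_b).$$
Consequently, $t\le\tau(\lambda)$, with equality if $p_a+p_b\ge1/2$.

If $y_*=0$, then $\kappa>0$, and one row of each pair $k^\pm$ is strictly worse than row 0. For large $\ell$, its probability is $r_\ell^2\le r_\ell|x^\ell|$, so its coordinate in $p$ is zero. By (8), $p_a+p_b\ge7/8$, whence $t=\tau(\lambda)$. Lemma 3.2 now gives $\lambda=-3$ if $\Phi$ is true, and $\lambda=3$ if it is false. Thus (iii) holds for large $\ell$.

For (iv), suppose that $\Phi$ is false. If $y_*=0$, then $\lambda=3$, contrary to $\lambda\le1$. If $y_*>0$, then $\lambda=1$ and $t\le\tau(1)=-15/16$. This gives $F(\lambda,t)<0$, again a contradiction. □

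**Lemma 4.2.** Let $S$ be a stable germ of $\Gamma^{\rm one}$, or of a game sufficiently near $\Gamma^{\rm aux}$. For small $\epsilon$, we have $\lambda<-1$ throughout $S^\circ_\epsilon$ if $\Phi$ is true, and $\lambda>1$ throughout $S^\circ_\epsilon$ if $\Phi$ is false.

**Proof.** By Lemma 3.4, $x=0$ on $S_0$. By compactness, $|x|\le\rho$ on $S_\epsilon$ for small $\epsilon\le\rho$. The continuous function $\lambda-\beta(t)$ does not vanish on the connected set $S^\circ_\epsilon$, so its sign is constant. By Lemma 2.1, this set contains a point with trembles $\sigma_r(\xi)$, where Lemma 4.1(iii) determines the sign. The bounds on $\beta$ complete the proof. □

We can now prove the main results.

**Theorem 4.1.** Finding a stable equilibrium of a rational bimatrix game is PSPACE-complete. It remains PSPACE-hard under all of the following conditions at once:

(i) $A+B$ has exactly one nonzero entry;

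(ii) player 1 has the same strategy in all Nash equilibria, which therefore form a convex polytope;

(iii) the output need only be within $1/50$, in each coordinate, of some stable equilibrium.

**Proof.** The upper bound is Theorem 2.3(i). The game $\Gamma^{\rm one}$ satisfies (i) by construction and (ii) by Lemma 3.4.

Let $S$ be any stable germ of this game. By Lemmas 4.1(ii) and 4.2, for small $\epsilon$ the following holds throughout $S^\circ_\epsilon$:
$$y_{(2,1)}\ge1/10\ \text{ if $\Phi$ is true},\qquad y_{(2,1)}\le1/20\ \text{ if $\Phi$ is false}.$$
These inequalities pass to $S_0$ by density, and then to Hausdorff limits. Hence any output satisfying (iii) decides $\Phi$. □

**Theorem 4.2.** It is PSPACE-complete to decide whether a rational two-player outside-option game has a stable equilibrium in which the option is taken with probability one.

More precisely, the rank-one game $\Gamma^{\rm out}$ has a neighborhood in which every game has the following properties:

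(i) the equilibria in which the option is taken with positive probability form a nonempty convex polytope, on which it is taken with probability one;

(ii) if $\Phi$ is true, this polytope contains a stable set;

(iii) if $\Phi$ is false, it contains no stable equilibrium.

**Proof.** Membership in PSPACE follows from Theorem 2.3(i), and hardness follows from (i)–(iii). Let $\Gamma$ be sufficiently near $\Gamma^{\rm out}$.

(i) This follows from Lemma 3.4(iii). The polytope consists of the pairs in which $x=0$ and row 0 is a best reply to $y$.

(ii) Subtract $3M'$ from the payoffs of player 2 in column $*$ of $\Gamma$, in all entry rows. The resulting game $\Gamma'$ is near $\Gamma^{\rm aux}$. By Theorem 2.1, it has a stable germ $S$. By Lemmas 3.4 and 4.2, $x=0$ on $S_0$, and $\lambda<-1$ on $S^\circ_\epsilon$ for small $\epsilon$.

At every belief with $\lambda\le0$, column 0 is better than column $*$ in $\Gamma^{\rm out}$ by at least $M'\eta$. Thus it is also strictly better in $\Gamma$. The games $\Gamma$ and $\Gamma'$ therefore have the same best replies at every point of $S^\circ_\epsilon$. Hence $S^\circ_\epsilon$ lies in the set $E$ of $\Gamma$, and so does its closure $S_\epsilon$. Conditions (S1) and (S2) do not otherwise involve the payoffs, so $S_\epsilon$ is a stable germ of $\Gamma$.

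(iii) Let $S$ be a stable germ of $\Gamma$. Since $S_0$ is connected, Lemma 3.4(iii) shows that $|x|$ is identically 0 or identically 1 on it. In the first case, $|x|\le\rho$ on $S_\epsilon$ for small $\epsilon$. Lemma 2.1 then supplies a point with trembles $\sigma_r(\xi)$, contrary to Lemma 4.1(iv). Therefore $|x|=1$ on every $S_0$, and hence on every stable set. □

When $\Phi$ is false, Lemma 4.1(iv) shows that the outside option is destroyed by arbitrarily small trembles depending continuously on the strategies. The lower bound of Theorem 4.2 thus applies to every property of the outcome that is implied by Mertens stability and implies robustness to such trembles. See Ref. 20 for the relations among notions of this kind.

## 5. Appendix A: Procedure for Finding Stable Equilibria

We prove Lemma 2.2 and Theorem 2.3(i).

**Cell Decomposition.** Consider the affine functions
$$\delta_i,\quad\gamma_j,\quad\epsilon-|\delta|,\quad\epsilon-|\gamma|,\quad\xi_i-\delta_i,\quad y_j-\gamma_j,$$
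together with all payoff differences between two pure strategies of a player. Their sign vectors divide $E_\epsilon$ into the relatively open cells of a polytopal complex.

The realizable sign vectors are determined by the signs of the minors of the augmented coefficient matrix, including the simplex equations. Each minor is affine in $\epsilon$. Hence the cells and their face relations are the same for all $\epsilon$ in some interval $(0,\epsilon_0]$. For rational games, determinant bounds give such an $\epsilon_0$ of polynomial bit length.

Call a cell *inner* if it lies in $E^\circ_\epsilon$, and join two inner cells if one is a face of the other. The components of this graph correspond to those of $E^\circ_\epsilon$, for every $\epsilon\le\epsilon_0$. By convexity of the cells, $S^i_\epsilon$ is the closure of the $i$th component at level $\epsilon$. Thus every $S^i$ satisfies (S1).

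If $S$ is any stable germ, (S1) gives $S_\epsilon\subset S^i_\epsilon$ for some $i$ and all small $\epsilon$. Its projection factors through that of $S^i$, so $S^i$ also satisfies (S2). The union of the sets $S^i_0$ over these stable germs is closed, so Hausdorff limits add no further points. This proves Lemma 2.2.

**Testing (S2).** The projection sends each cell into the relative interior of a face of $P_\epsilon$. This assignment preserves face relations and defines a simplicial map between barycentric subdivisions. The straight-line homotopy to the projection is a homotopy of pairs. In particular, (S2) for $S^i$ does not depend on $\epsilon\le\epsilon_0$.

In degree $m+n$, let $Q$ be the relative boundary matrix of the subdivided pair $(S^i_{\epsilon_0},\partial S^i_{\epsilon_0})$, and let $T$ be the matrix of the induced chain map. The target has no chains of higher degree, and its relative homology is concentrated in this degree. Hence (S2) holds exactly when
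$$\operatorname{rank}\begin{bmatrix}Q\\T\end{bmatrix}>\operatorname{rank}Q. \tag{9}$$

**Space Bound.** A cell is described by its sign vector and recognized by linear programming. Connectivity in the graph of cells is decidable in polynomial space. A simplex of the subdivision is a chain of polynomially many cells. Thus $Q$ and $T$ have exponential size, and each of their entries can be computed in polynomial space.

Over the fixed coefficient field, rank can be computed in space polylogarithmic in the size of the matrix (Refs. 21–22). Recomputing entries when needed, we test (9) in polynomial space. We then enumerate the cells of $S^i_0$ for the components that pass. Linear programming produces a rational point of such a cell, or tests whether the cell meets a given polytope. □

## 6. Appendix B: Procedure for Finding Proper Equilibria in Rank One

We prove Theorem 2.3(ii), using the perturbation of Ref. 4 in the manner of Ref. 9. We need the following result (Ref. 17, Theorem 1). Suppose that both strategy sets are polytopes given by rational linear systems, and that the payoffs are bilinear with a sum of rank at most one. Then a Nash equilibrium can be found in polynomial time.

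**Step 1.** For $0<\epsilon<1$, restrict player 1 to the convex hull of the permutations of the normalized vector $(1,\epsilon,\dots,\epsilon^{m-1})$, and restrict player 2 likewise. A best reply is a mixture of vertices ordered consistently with the payoffs. Hence every equilibrium of the restricted game is $\epsilon$-proper.

These strategy sets are linear images of polytopes of doubly stochastic matrices, and this change of variables does not increase the rank. Compute an equilibrium $(\xi^0,y^0)$ for the value $\epsilon_1$ specified below.

**Step 2.** Consider the following linear system in an unnormalized vector $\xi$:
$$\xi_i\ge1\quad\text{for all }i,$$
$$\xi_i\le\epsilon\xi_k\quad\text{if }(Ay^0)_i<(Ay^0)_k,$$
$$(B^t\xi)_j\le(B^t\xi)_l\quad\text{if }(B^t\xi^0)_j\le(B^t\xi^0)_l.$$
Consider also the analogous system for $y$. Solutions of these systems create no strict payoff comparison that was absent at $(\xi^0,y^0)$. After normalization, they therefore form an $\epsilon$-proper pair. For $\epsilon=\epsilon_1$, multiples of $\xi^0$ and $y^0$ are solutions.

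The minors of all possible systems of this form are polynomials in $\epsilon$, of polynomial degree and coefficient length. Choose $\epsilon_1$ in advance, of polynomial bit length, so that all of them have constant sign on $(0,\epsilon_1]$.

**Step 3.** Find a feasible basis of each system at $\epsilon_1$. It remains feasible for all smaller positive $\epsilon$. Cramer's rule gives the normalized basic solutions as rational functions of $\epsilon$, computable in polynomial time. Their limits at zero form a proper equilibrium. □
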